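\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr_\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\ue}{\mathscr{U}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
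\newcommand{\ud}{\mathsf{u}_{\mathrm{d}}}
\newcommand{\HL}{\mathring{H}^1_L(y^\alpha,\C)}
\newcommand{\diff}{\,\mathrm{d}}

\title{A short error analysis for the sparse optimal control\\ of fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a priori error estimates of Ot\'arola and Salgado for an optimal control problem with an $L^2$--$L^1$ control cost, governed by a spectral power $\calL^s$, $0<s<1$, of an elliptic operator. As in their work, the domain is a convex polytope in $\R^n$, the leading coefficients of $\calL$ are Lipschitz, the control bounds are constants of opposite signs, and the desired state lies in $\Hb^{1-s}(\Omega)$. Controls are discretized by piecewise constants, and states by first--degree tensor product elements on a truncated cylinder. The optimal control is the fixed point of a contraction that preserves a ball of $H^1_0(\Omega)$. This gives both its regularity and the error bound, without bootstrapping or intermediate control problems. We also prove the required estimate for the state equation, by approximating one function of one variable. For $N$ cells, a quasi--uniform base mesh, the graded mesh of the original scheme, and a cylinder whose height is a large enough multiple of $\log N$, the control error in $L^2(\Omega)$ and the state error in $\Hb^s(\Omega)$ are $O(|\log N|^{2s/3}N^{-1/(n+1)})$. The original bound has the factor $|\log N|^{2s}$.
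\end{abstract}

\noindent\textbf{Key words.} sparse optimal control, spectral fractional diffusion, proximal map, finite elements, graded meshes, a priori error estimates.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49K20, 49M25, 65N15, 65N30.

\section{Introduction}
\label{sec:intro}

The subject of this note is the finite element approximation of a nonsmooth control problem for fractional diffusion. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded, open, convex polytope. Fix $s\in(0,1)$, $\sigma,\nu>0$, constants $\asf<0<\bsf$, and a desired state $\ud\in L^2(\Omega)$. The problem is to minimize
\begin{equation}
\label{eq:J}
J(\usf,\zsf)=\frac12\|\usf-\ud\|_{L^2(\Omega)}^2+\frac\sigma2\|\zsf\|_{L^2(\Omega)}^2+\nu\|\zsf\|_{L^1(\Omega)}
\end{equation}
under the \emph{state equation} and \emph{control constraints}
\begin{equation}
\label{eq:state}
\calL^s\usf=\zsf\ \text{ in }\Omega,\qquad \asf\le\zsf\le\bsf\ \text{ a.e.\ in }\Omega.
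\end{equation}
Here $\calL w=-\operatorname{div}(A\nabla w)+cw$ carries homogeneous Dirichlet conditions, the matrix $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$.

The $L^1$ term promotes controls of small support. For local state equations it was studied by Stadler \cite{Stadler}, and finite element error estimates were derived in \cite{CHW,WW}. Problem \eqref{eq:J}--\eqref{eq:state} was introduced by Ot\'arola and Salgado \cite{OS}, following the work \cite{AO} on the case $\nu=0$. Their scheme rests on the Caffarelli--Silvestre extension \cite{CS,CDDS,ST}, which realizes $\calL^s$ through a local problem on $\Omega\times(0,\infty)$. The cylinder is cut at a height $\Y$ and discretized as in \cite{NOS}, and the control is piecewise constant. The main theorem of \cite{OS}, at the end of its section 6, concerns the optimal pair $(\bar\usf,\bar\zsf)$ and its approximation $(\bar U,\bar Z)$ on a mesh with $N$ cells. If $\ud\in\Hb^{1-s}(\Omega)$ and the discretization parameters are balanced (see Remark~\ref{rem:parameters}), then
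\begin{equation}
\label{eq:OS}
\|\bar\zsf-\bar Z\|_{L^2(\Omega)}+\|\bar\usf-\bar U\|_{\Hb^s(\Omega)}\lesssim|\log N|^{2s}N^{-\frac1{n+1}}.
\end{equation}

The proof in \cite{OS} obtains $\bar\zsf\in H^1_0(\Omega)$ by a bootstrap based on nonlinear interpolation, whose length grows as $s\downarrow0$. It then compares the problem with a truncated control problem, for which regularity is needed again, and compares that one with the discrete problem. The two comparisons use subgradients and three auxiliary adjoint problems. They also import energy and $L^2$ estimates for the state equation, which depend on anisotropic interpolation theory in weighted spaces. Bootstrapping is likewise the route to regularity in \cite{AO,DKRS,Otarola}.

Our contribution is a direct proof of \eqref{eq:OS}, with $2s/3$ in place of the exponent $2s$. It rests on two observations.
\begin{itemize}
\item The optimal control is the fixed point of a proximal gradient map, which is a contraction in $L^2(\Omega)$. Its linear part is a spectral multiplier with values in $[0,1]$, and its nonlinear part is a scalar contraction that fixes $0$. Hence the map preserves a ball of $H^1_0(\Omega)$, and regularity follows for all $s$ at once. The discrete control solves an equation of the same form, and subtracting the two equations bounds the error.
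\item Every mode of the extension is a rescaling of a single profile $\psi$. By Hardy's inequality, it is enough to approximate $\psi'$ by a step function. One pointwise bound then accounts for the singularity at $y=0$, the graded mesh, and the truncation.
\end{itemize}
We assume no regularity theorem for the control and no error estimate for fractional diffusion. What we quote is the extension theorem itself, elementary facts on Bessel functions, Sobolev spaces and convex functions, and the textbook finite element estimates on $\Omega$.

Several ingredients have precedents. The proximal gradient map is classical \cite{CW}. Li and Milz \cite{LM} estimate its residual under discretization, taking higher regularity as a hypothesis, and the $H^1$ stability of the proximal map is recorded in \cite[Lemma C.1]{Milz}. Locating a fixed point in a closed invariant set is a standard device; for a splitting method that preserves the regularity of controls in another setting, see \cite{CMP}. Our splitting of the adjoint error is like that of Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS}, who treat $\nu=0$ with a different discretization. For the state equation, the closest work is by Meidner, Pfefferer, Sch\"urholz and Vexler \cite{MPSV}. We take from it the extension of discrete functions by zero, the mode by mode analysis, and the grading condition $\gamma>1/s$; it also uses a Hardy type inequality on the first cell. Semidiscretization in $y$ and bounds on the derivatives of $\psi$ appear in \cite{BMNOSS}. What we add is the invariant ball in place of the bootstrap, and a one dimensional argument that needs no separate stability or truncation estimate.

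Section~\ref{sec:prelim} collects the background. Section~\ref{sec:control} contains the fixed point equation and the regularity of the control. Section~\ref{sec:approx} treats the discrete state equation and then proves the main result, Theorem~\ref{thm:main}.

\section{Notation and preliminaries}
\label{sec:prelim}

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The constants hidden in $\lesssim$ and $\approx$ may depend on $\Omega$, $A$, $c$, $s$, $\sigma$, the grading exponent $\gamma$, and the constants in the mesh assumptions. They depend on nothing else.

\subsection{Fractional powers}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\calL$, with $L^2$--orthonormal eigenfunctions $\varphi_k$. For $w\in L^2(\Omega)$ and $r\in\R$ put
\[
w_k=(w,\varphi_k),\qquad \|w\|_r^2=\sum_k\lambda_k^rw_k^2 .
\]
For $r\ge0$, the space $\Hb^r(\Omega)$ consists of the $w$ for which this norm is finite. Thus $\|\cdot\|_0$ is the $L^2$ norm, $\|w\|_r\le\lambda_1^{(r-r')/2}\|w\|_{r'}$ for $r\le r'$, and $\Hb^1(\Omega)=H^1_0(\Omega)$ with
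\begin{equation}
\label{eq:H1}
\|w\|_1^2=\int_\Omega\left(A\nabla w\cdot\nabla w+cw^2\right)\diff x'.
\end{equation}
The control to state map is $\Sb f=\calL^{-s}f=\sum_k\lambda_k^{-s}f_k\varphi_k$. It is self--adjoint on $L^2(\Omega)$ with norm $\lambda_1^{-s}$, and $\|\Sb f\|_{r+2s}=\|f\|_r$.

\subsection{The extension problem}

Set $\C=\Omega\times(0,\infty)$, $\alpha=1-2s$ and $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$. Let $\HL$ be the space of functions of $(x',y)\in\C$ that are square integrable with weight $y^\alpha$, together with their gradients, and vanish on $\partial\Omega\times(0,\infty)$. We give it the inner product $a(\cdot,\cdot)$ associated with the norm
\begin{equation}
\label{eq:energy}
\|\phi\|_a^2=\frac1{d_s}\int_0^\infty y^\alpha\left(\|\phi(\cdot,y)\|_1^2+\|\partial_y\phi(\cdot,y)\|_0^2\right)\diff y .
\end{equation}
If $\phi=\sum_k\varphi_k(x')\phi_k(y)$, then
\begin{equation}
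\label{eq:modes}
\|\phi\|_a^2=\sum_kE_{\lambda_k}(\phi_k),\qquad
E_\lambda(\chi):=\frac1{d_s}\int_0^\infty y^\alpha\left(\lambda\chi^2+|\chi'|^2\right)\diff y .
\end{equation}
With $K_s$ the modified Bessel function of the second kind and $c_s=2^{1-s}/\Gamma(s)$, define
\[
\psi(t)=c_st^sK_s(t),\qquad \psi_k(y)=\psi(\sqrt{\lambda_k}\,y).
\]
The following form of the extension theorem is due to \cite{CS,CDDS,ST}; see also \cite[sections 2.2 and 4]{BMNOSS}.

\begin{proposition}[extension]
\label{pro:extension}
The trace $\tr\phi=\phi(\cdot,0)$ maps $\HL$ boundedly into $\Hb^s(\Omega)$. For $f\in L^2(\Omega)$, the function $\ue_f=\sum_k\lambda_k^{-s}f_k\varphi_k\psi_k$ belongs to $\HL$ and satisfies
\[
\tr\ue_f=\Sb f,\qquad a(\ue_f,\phi)=(f,\tr\phi)\quad\forall\phi\in\HL.
\]
\end{proposition}

Taking $\phi=\ue_f$ gives the first identity below, and the choice $f=\lambda_k^s\varphi_k$ gives the second. The inequality follows by duality from $(f,\tr\phi)\le\|f\|_{-s}\|\phi\|_a$:
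\begin{equation}
\label{eq:trace}
\|\ue_f\|_a=\|f\|_{-s},\qquad E_{\lambda_k}(\psi_k)=\lambda_k^s,\qquad \|\tr\phi\|_s\le\|\phi\|_a .
\end{equation}
The profile satisfies $\psi'=-c_st^sK_{1-s}$ and $t\psi''=t\psi-\alpha\psi'$. Moreover, for $\mu>0$, $K_\mu(t)$ is $O(t^{-\mu})$ as $t\downarrow0$ and $O(e^{-t})$ as $t\to\infty$ \cite[sections 9.6 and 9.7]{AS}. Hence $\psi$ is bounded, decays exponentially, and
\begin{equation}
\label{eq:psi}
|\psi'(t)|+t|\psi''(t)|\lesssim t^{2s-1}e^{-t/2},\qquad t>0 .
\end{equation}

\subsection{A scalar proximal map}

Let $g(t)=\frac\sigma2t^2+\nu|t|$ for $t\in[\asf,\bsf]$ and $g(t)=+\infty$ otherwise. Throughout,
\[
\tau=\lambda_1^{2s},\qquad q=(1+\tau\sigma)^{-1}<1 .
\]
For $t\in\R$, the unique minimizer of $r\mapsto\frac12(r-t)^2+\tau g(r)$ is
\[
G(t)=\Proj_{[\asf,\bsf]}\big(q\sign(t)\max\{|t|-\tau\nu,0\}\big),
\]
where $\Proj_{[\asf,\bsf]}t=\min\{\bsf,\max\{\asf,t\}\}$. The function $G$ is piecewise linear with slopes $0$ and $q$, and $G(0)=0$ because $\asf<0<\bsf$. For $w\in H^1_0(\Omega)$, the chain rule \cite[Theorem 7.8]{GT} therefore gives $G(w)\in H^1_0(\Omega)$, with $\nabla G(w)$ equal to $0$ or $q\nabla w$ at almost every point. Since $|G(w)|\le q|w|$ and $c\ge0$, \eqref{eq:H1} yields the second of the bounds
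\begin{equation}
\label{eq:G}
\|G(v)-G(w)\|_0\le q\|v-w\|_0\quad\forall v,w\in L^2(\Omega),\qquad
\|G(w)\|_1\le q\|w\|_1\quad\forall w\in H^1_0(\Omega).
\end{equation}

\section{The fractional optimal control problem}
\label{sec:control}

Problem \eqref{eq:J}--\eqref{eq:state} amounts to minimizing $\frac12\|\Sb\zsf-\ud\|_0^2+\int_\Omega g(\zsf)$ over $L^2(\Omega)$.

\subsection{Optimality conditions}

The next lemma is standard. We state it so that it also covers the discrete problem.

\begin{lemma}[fixed point equation]
\label{lem:fixed}
Let $\mathcal Z$ be either $L^2(\Omega)$ or the space of piecewise constants on a mesh of $\Omega$, and let $P$ be the $L^2$--orthogonal projection onto $\mathcal Z$. Let $B$ be self--adjoint on $L^2(\Omega)$, with norm at most $\lambda_1^{-s}$. Then
\[
Tz=G\Big(P\big(z-\tau B(Bz-\ud)\big)\Big)
\]
is a contraction of $\mathcal Z$, and its fixed point is the unique minimizer of $\frac12\|Bz-\ud\|_0^2+\int_\Omega g(z)$ over $\mathcal Z$.
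\end{lemma}

\begin{proof}
Composition with $G$ preserves $\mathcal Z$, and $0\le I-\tau B^2\le I$. By \eqref{eq:G}, $T$ is a contraction of $\mathcal Z$ with constant $q$, so it has exactly one fixed point.

Let $z\in\mathcal Z$ and $p=B(Bz-\ud)$. By convexity, $z$ is a minimizer if and only if
\[
(p,v-z)+\int_\Omega g(v)\ge\int_\Omega g(z)\qquad\forall v\in\mathcal Z .
\]
The same inequality says that $z$ minimizes $v\mapsto\frac1{2\tau}\|v-P(z-\tau p)\|_0^2+\int_\Omega g(v)$ over $\mathcal Z$, because the quadratic term has gradient $Pp$ at $v=z$. Pointwise minimization shows that the only minimizer of this last functional is $Tz$.
\end{proof}

Taking $B=\Sb$ and $P=I$, we find that there is a unique optimal pair $(\bar\usf,\bar\zsf)$. It satisfies $\bar\usf=\Sb\bar\zsf$ and
\begin{equation}
\label{eq:fixed}
\bar\zsf=G(\bar w),\qquad \bar w:=\bar\zsf-\tau\Sb(\bar\usf-\ud)=(I-\tau\Sb^2)\bar\zsf+\tau\Sb\ud .
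\end{equation}

\subsection{Regularity}

\begin{theorem}[regularity of the optimal control]
\label{thm:regularity}
If $\ud\in\Hb^{1-s}(\Omega)$, then $\bar\zsf,\bar w\in H^1_0(\Omega)$ and, with $\rho=\sigma^{-1}\|\Sb\ud\|_1\lesssim\|\ud\|_{1-s}$,
\[
\|\bar\zsf\|_1\le\rho,\qquad\|\bar w\|_1\le\rho/q .
\]
\end{theorem}

\begin{proof}
The operator $I-\tau\Sb^2$ multiplies the $k$th coefficient by $1-(\lambda_1/\lambda_k)^{2s}\in[0,1]$. Hence $\|z\|_1\le\rho$ implies
\begin{equation}
\label{eq:ball}
\|(I-\tau\Sb^2)z+\tau\Sb\ud\|_1\le\rho+\tau\sigma\rho=\rho/q,
\end{equation}
and then $\|Tz\|_1\le\rho$ by \eqref{eq:G}. So the iterates $T^m0$, which converge to $\bar\zsf$ in $L^2(\Omega)$, remain in the ball $\{\|z\|_1\le\rho\}$. By Fatou's lemma this ball is closed in $L^2(\Omega)$, and thus it contains $\bar\zsf$. The bound on $\bar w$ is \eqref{eq:ball} with $z=\bar\zsf$.
\end{proof}

\section{Approximation of the fractional control problem}
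\label{sec:approx}

\subsection{A finite element method for the state equation}

Let $\T_\Omega$ belong to a shape regular family of conforming meshes of $\Omega$, made of simplices or $n$--rectangles, and let $h$ be its largest cell diameter. Let $\U\subset H^1_0(\Omega)$ be the space of continuous piecewise $\mathbb P_1$ (on rectangles, $\mathbb Q_1$) functions, and $\Z$ the space of piecewise constants. Denote by $R$ the projection onto $\U$ that is orthogonal for the norm \eqref{eq:H1}, and by $\Pi$ the $L^2$--orthogonal projection onto $\Z$. Since $\Omega$ is convex and $A$ is Lipschitz, $\|v\|_{H^2(\Omega)}\lesssim\|v\|_2$ \cite[Theorem 3.2.1.2]{Grisvard}. The usual estimates \cite{EG} therefore read
\begin{equation}
\label{eq:standard}
\|v-Rv\|_1\lesssim h\|v\|_2,\qquad\|v-Rv\|_0\lesssim h\|v\|_1,\qquad\|v-\Pi v\|_0\lesssim h\|v\|_1 .
\end{equation}

In the extended variable, take $\Y>0$, $M\in\mathbb N$ and the nodes
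\begin{equation}
\label{eq:mesh}
y_j=(j/M)^\gamma\,\Y,\quad j=0,\dots,M,\qquad\text{where }\gamma>1/s .
\end{equation}
The choice in \cite{OS} is $\gamma=3/(2s)$. Let $\X$ be the space of continuous functions on $[0,\infty)$ that are linear on each $[y_j,y_{j+1}]$ and vanish on $[\Y,\infty)$. Then $\V=\U\otimes\X\subset\HL$ is the finite element space of \cite{NOS,OS}, with its members extended by zero. For $f\in L^2(\Omega)$, define $V_f\in\V$ and $\Sb_hf\in\U$ by
\[
a(V_f,\phi)=(f,\tr\phi)\quad\forall\phi\in\V,\qquad\Sb_hf=\tr V_f .
\]
By Proposition~\ref{pro:extension}, $V_f$ is the $a$--orthogonal projection of $\ue_f$ onto $\V$. Hence \eqref{eq:trace} gives
\begin{equation}
\label{eq:stability}
\|\Sb_hf\|_s\le\|f\|_{-s},\qquad\text{and so}\qquad\|\Sb_hf\|_0\le\lambda_1^{-s}\|f\|_0 .
\end{equation}
Also, $\Sb_h$ is self--adjoint, because $(f,\Sb_h\tilde f)=a(V_f,V_{\tilde f})$. All errors will be measured by
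\begin{equation}
\label{eq:delta}
\delta=h+\frac{\Y^{1/\gamma}}M+e^{-\sqrt{\lambda_1}\Y/4}.
\end{equation}

\begin{lemma}[approximation of the profile]
\label{lem:profile}
For every $k\in\mathbb N$, $\ \min_{\chi\in\X}E_{\lambda_k}(\psi_k-\chi)\lesssim\delta^2\lambda_k^{1+s}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$. The substitution $t=\sqrt\lambda\,y$ turns $\psi_k$ into $\psi$ and $E_\lambda$ into $\lambda^sE_1$. The nodes become $t_j=(j\eta)^\gamma$, with $\eta=(\sqrt\lambda\,\Y)^{1/\gamma}/M$. Let $\chi$ be the continuous function of $t$ that vanishes on $[t_M,\infty)$, is constant on $(0,t_1)$, and has slope $\psi'(t_j)$ on $(t_j,t_{j+1})$ for $1\le j<M$. Put $\omega=\psi-\chi$.

\smallskip
\noindent\framebox{\emph{Step 1.}} We claim that, with $\kappa=2^{-\gamma-1}<\frac14$ and away from the nodes,
\begin{equation}
\label{eq:pointwise}
|\omega'(t)|\lesssim\big(\eta t^{-1/\gamma}+e^{-t_M/4}\big)\,t^{2s-1}e^{-\kappa t}.
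\end{equation}
For $t<t_1$ and for $t>t_M$ we have $\omega'=\psi'$. The claim then follows from \eqref{eq:psi}, since $\eta t^{-1/\gamma}>1$ in the first case and $e^{-t/2}\le e^{-t_M/4}e^{-t/4}$ in the second. If $t_j<t<t_{j+1}$ with $1\le j<M$, then $t_j\ge2^{-\gamma}t$, and the mean value theorem for $\xi\mapsto\xi^\gamma$ gives $t-t_j\le\gamma\eta t^{1-1/\gamma}$. Using \eqref{eq:psi} again,
\[
|\omega'(t)|=|\psi'(t)-\psi'(t_j)|\le(t-t_j)\max_{[t_j,t]}|\psi''|\lesssim\eta t^{1-1/\gamma}\,t^{2s-2}e^{-\kappa t}.
\]

\noindent\framebox{\emph{Step 2.}} The function $\omega$ is bounded and decays exponentially, so an integration by parts gives $(1-s)\int_0^\infty t^\alpha\omega^2=-\int_0^\infty t^{\alpha+1}\omega\omega'$. By the Cauchy--Schwarz inequality we obtain Hardy's inequality, $(1-s)^2\int_0^\infty t^\alpha\omega^2\le\int_0^\infty t^{\alpha+2}|\omega'|^2$. Together with \eqref{eq:pointwise}, it yields
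\begin{align*}
E_1(\omega)&\lesssim\int_0^\infty t^\alpha(1+t^2)|\omega'|^2\diff t\\
&\lesssim\int_0^\infty\big(\eta^2t^{-2/\gamma}+e^{-t_M/2}\big)\,t^{2s-1}(1+t^2)e^{-2\kappa t}\diff t\lesssim\eta^2+e^{-t_M/2}.
\end{align*}
The last integral converges at $0$ because $\gamma>1/s$. Finally, $\eta^2\le\lambda^{1/\gamma}\delta^2$ and $e^{-t_M/2}\le\delta^2$, while $\lambda^{1/\gamma}+1\lesssim\lambda$ since $\lambda\ge\lambda_1$. Thus $\lambda^sE_1(\omega)\lesssim\delta^2\lambda^{1+s}$.
\end{proof}

\begin{theorem}[state equation: error estimate]
\label{thm:state}
If $f\in\Hb^{1-s}(\Omega)$, then
\[
\|(\Sb-\Sb_h)f\|_s\lesssim\delta\|f\|_{1-s}.
\]
\end{theorem}

\begin{proof}
By density and \eqref{eq:stability}, we may assume that $f$ is a finite combination of eigenfunctions. Put $u_k=\lambda_k^{-s}f_k$, so that $\sum_k\lambda_k^{1+s}u_k^2=\|f\|_{1-s}^2$. Let $\chi_k\in\X$ be the minimizer in Lemma~\ref{lem:profile}. It is the $E_{\lambda_k}$--orthogonal projection of $\psi_k$, whence $E_{\lambda_k}(\chi_k)\le E_{\lambda_k}(\psi_k)=\lambda_k^s$. Set
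\[
W=\sum_ku_k\varphi_k\chi_k,\qquad RW=\sum_ku_k(R\varphi_k)\chi_k\in\V .
\]
From \eqref{eq:modes} and Lemma~\ref{lem:profile},
\[
\|\ue_f-W\|_a^2=\sum_ku_k^2E_{\lambda_k}(\psi_k-\chi_k)\lesssim\delta^2\|f\|_{1-s}^2 .
\]
Applying \eqref{eq:standard} to $W(\cdot,y)$ and $\partial_yW(\cdot,y)$ in \eqref{eq:energy},
\[
\|W-RW\|_a^2\lesssim\frac{h^2}{d_s}\int_0^\infty y^\alpha\left(\|W\|_2^2+\|\partial_yW\|_1^2\right)\diff y
=h^2\sum_k\lambda_ku_k^2E_{\lambda_k}(\chi_k)\le h^2\|f\|_{1-s}^2 .
\]
This proves the theorem, since \eqref{eq:trace} and the projection property of $V_f$ give
\[
\|(\Sb-\Sb_h)f\|_s\le\|\ue_f-V_f\|_a\le\|\ue_f-RW\|_a.\qedhere
\]
\end{proof}

\subsection{The fully discrete control problem}

The scheme of \cite{OS} minimizes $J(\Sb_hZ,Z)$ over all $Z\in\Z$ with $\asf\le Z\le\bsf$. By \eqref{eq:stability}, Lemma~\ref{lem:fixed} applies with $B=\Sb_h$ and $P=\Pi$. So there is a unique discrete optimal control $\bar Z$, with state $\bar U=\Sb_h\bar Z$, and
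\begin{equation}
\label{eq:fixed_discrete}
\bar Z=G(\Pi\bar w_h),\qquad\bar w_h:=\bar Z-\tau\Sb_h(\Sb_h\bar Z-\ud).
\end{equation}
We denote by $N=M\,\#\T_\Omega$ the number of cells in the mesh of $\Omega\times(0,\Y)$.

\begin{theorem}[control problem: error estimates]
\label{thm:main}
Let the data be as in section~\ref{sec:intro}, with $\ud\in\Hb^{1-s}(\Omega)$. For every shape regular $\T_\Omega$ and every partition \eqref{eq:mesh},
\begin{equation}
\label{eq:main}
\|\bar\zsf-\bar Z\|_{L^2(\Omega)}+\|\bar\usf-\bar U\|_{\Hb^s(\Omega)}\lesssim\delta\,\|\ud\|_{\Hb^{1-s}(\Omega)},
\end{equation}
with $\delta$ given by \eqref{eq:delta}. In particular, suppose that $\gamma=3/(2s)$, $\T_\Omega$ is quasi--uniform, $M\approx(\#\T_\Omega)^{1/n}$, $N\ge2$, and $\frac4{(n+1)\sqrt{\lambda_1}}\log N\le\Y\lesssim\log N$. Then
\begin{equation}
\label{eq:rate}
\|\bar\zsf-\bar Z\|_{L^2(\Omega)}+\|\bar\usf-\bar U\|_{\Hb^s(\Omega)}\lesssim|\log N|^{2s/3}N^{-\frac1{n+1}}\|\ud\|_{\Hb^{1-s}(\Omega)},
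\end{equation}
which implies \eqref{eq:OS}.
\end{theorem}

\begin{proof}
\framebox{\emph{Step 1: the control.}} By \eqref{eq:fixed}, \eqref{eq:fixed_discrete} and \eqref{eq:G},
\[
(1+\tau\sigma)\|\bar\zsf-\bar Z\|_0\le\|\bar w-\Pi\bar w_h\|_0\le\|\bar w-\Pi\bar w\|_0+\|\bar w-\bar w_h\|_0 .
\]
Since $\bar\usf=\Sb\bar\zsf$, we have the identity
\[
\bar w-\bar w_h=(I-\tau\Sb_h^2)(\bar\zsf-\bar Z)-\tau(\Sb-\Sb_h)(\bar\usf-\ud)-\tau\Sb_h(\Sb-\Sb_h)\bar\zsf .
\]
The first term on the right has norm at most $\|\bar\zsf-\bar Z\|_0$. Absorbing it and dividing by $\tau$,
\[
\sigma\|\bar\zsf-\bar Z\|_0\le\tau^{-1}\|\bar w-\Pi\bar w\|_0+\|(\Sb-\Sb_h)(\bar\usf-\ud)\|_0+\lambda_1^{-s}\|(\Sb-\Sb_h)\bar\zsf\|_0 .
\]
Theorem~\ref{thm:regularity} bounds $\|\bar w\|_1$, $\|\bar\zsf\|_{1-s}$ and $\|\bar\usf\|_{1-s}$ by a multiple of $\|\ud\|_{1-s}$. Hence \eqref{eq:standard} and Theorem~\ref{thm:state} give $\|\bar\zsf-\bar Z\|_0\lesssim\delta\|\ud\|_{1-s}$.

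\smallskip
\noindent\framebox{\emph{Step 2: the state.}} Write $\bar\usf-\bar U=(\Sb-\Sb_h)\bar\zsf+\Sb_h(\bar\zsf-\bar Z)$. By Theorem~\ref{thm:state}, \eqref{eq:stability} and Step~1,
\[
\|\bar\usf-\bar U\|_s\lesssim\delta\|\bar\zsf\|_{1-s}+\|\bar\zsf-\bar Z\|_0\lesssim\delta\|\ud\|_{1-s}.
\]
This proves \eqref{eq:main}. Under the further assumptions, $h\approx M^{-1}\approx N^{-1/(n+1)}$, $\Y^{1/\gamma}\lesssim|\log N|^{2s/3}$ and $e^{-\sqrt{\lambda_1}\Y/4}\le N^{-1/(n+1)}$, and \eqref{eq:rate} follows.
\end{proof}

\begin{remark}[choice of parameters]
\label{rem:parameters}
In \cite[section 6]{OS} the parameters are $\gamma=3/(2s)$, $M\approx(\#\T_\Omega)^{1/n}$ and $\Y\approx\log N$. The proof there also uses that $h\approx N^{-1/(n+1)}$, and that $\Y$ is large enough for $e^{-\sqrt{\lambda_1}\Y/4}$ to be dominated by the right hand side of \eqref{eq:OS}. Quasi--uniformity and the lower bound on $\Y$ in Theorem~\ref{thm:main} make these two requirements explicit. For any other choice that meets them, \eqref{eq:OS} follows directly from \eqref{eq:main}.
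\end{remark}

\end{document}
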